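# Interactive Submodular Bandit: An Elementary Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Krause and Karbasi proved that their algorithm SM-UCB has regret $O(\sqrt{T\beta_T\gamma_T})$ in the interactive submodular bandit problem. The difficulty of their theorem lies in a confidence bound for kernel regression at adaptively chosen points, which they import from earlier work. We give a short proof of the whole theorem, confidence bound included, with the original parameters and without the additive constant. Once each noise variable has its own coordinate, the estimation error is a random walk interleaved with orthogonal projections. A tangent line to the square root then bounds its length by a scalar martingale. The only concentration tool is the scalar Azuma–Hoeffding argument, which we include.

## 1 Introduction

In the interactive submodular bandit problem of Chen, Krause and Karbasi [1], a learner builds one set of items for each of several users, adding an item at each visit. The users' utilities are submodular and unknown, and the learner sees only a noisy value of each marginal gain. The algorithm SM-UCB fits these gains by kernel regression and picks the item with the largest upper confidence bound.

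The regret analysis in [1] is a reduction to a theorem of Krause and Ong [2], which rests on the confidence bound of Srinivas et al. [3]. That bound needs a bootstrap, because the martingale that controls the squared error has increments proportional to the error itself. Later confidence bounds avoid the bootstrap by using Gaussian mixtures of supermartingales or inequalities for vector-valued martingales.

In this paper, two elementary observations replace these tools.

- **The error is a projected random walk.** In a slightly larger Hilbert space, each observation adds a mean-zero step to an error vector and then projects it. Gram–Schmidt shows that the squared step lengths sum to at most twice the information gain.
- **A square root removes the bootstrap.** We follow a smoothed length of the error vector instead of its square. This divides each martingale increment by the current length, so its bound no longer involves the error.

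## 2 Problem Formulation

Let $\Omega$ be a set of items and $\Phi$ a set of contexts. Each context $\phi$ has a nonnegative monotone submodular function $f_\phi$ on $2^\Omega$. For a triple $z=(x,S,\phi)$, the marginal gain is

$$\Delta(z)=f_\phi(S\cup\{x\})-f_\phi(S).$$

Let $k$ be a positive semidefinite kernel on triples, normalized so that $k(z,z)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). We write $k_z=k(z,\cdot)$, so that $\langle h,k_z\rangle=h(z)$ for $h\in\mathcal H$.

There are $m$ contexts $\phi_1,\dots,\phi_m$, and the one with index $u_t$ arrives in round $t$. The learner queries a triple $z_t$ and observes $y_t=\Delta(z_t)+\epsilon_t$. Fix a noise level $\sigma>0$. With $\mathbf K_t=[k(z_s,z_{s'})]_{s,s'\le t}$, $\mathbf k_t(z)=[k(z_s,z)]_{s\le t}$ and $\mathbf y_t=[y_s]_{s\le t}$, the posterior mean and variance are

$$\mu_t(z)=\mathbf k_t(z)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf y_t,\qquad \sigma_t^2(z)=k(z,z)-\mathbf k_t(z)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(z).\tag{1}$$

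In particular, $\mu_0=0$ and $\sigma_0^2(z)=k(z,z)$.

> **Algorithm 1: SM-UCB [1].** Start with $S_1=\dots=S_m=\varnothing$. In round $t=1,2,\dots$:
>
> 1. Receive $u_t$ and form the candidates $D_t=\{(x,S_{u_t},\phi_{u_t}):x\in\Omega\}$.
> 2. Choose $z_t\in D_t$ maximizing $\mu_{t-1}(z)+\sqrt{\beta_t}\,\sigma_{t-1}(z)$.
> 3. Add the item of $z_t$ to $S_{u_t}$ and observe $y_t$.

The proof applies unchanged if $D_t$ is restricted to items outside $S_{u_t}$.

Let $\mathcal F_{t-1}$ be the history up to and including the choice of $z_t$. For a fixed arrival order and tie-breaking rule, it is generated by $\epsilon_1,\dots,\epsilon_{t-1}$, which gives the conditioning used in [1].

Let $T_j$ be the number of visits of context $j$ in the first $T$ rounds, and let $S_{i,j}$ be its set after $i$ visits. Let $S_j^*$ maximize $f_{\phi_j}$ over sets of size at most $T_j$. The regret is

$$\mathcal R_T=\sum_{j=1}^m\Big[(1-1/e)f_{\phi_j}(S_j^*)-f_{\phi_j}(S_{T_j,j})\Big].$$

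The maximum information gain $\gamma_t$ [3] is the supremum of $\frac12\ln\det(\mathbf I+\sigma^{-2}\mathbf K)$ over the kernel matrices $\mathbf K$ of $t$ query points. We use only that it is deterministic and nondecreasing, and that every run satisfies

$$\ln\det(\mathbf I+\sigma^{-2}\mathbf K_t)\le2\gamma_t.\tag{2}$$

When every round adds a new item, the queries are distinct, so the supremum may be taken over distinct points.

## 3 Main Results

The following is Theorem 1 of [1], with the term $+2$ removed from its bound.

**Theorem 1.** *Assume that $\|\Delta\|_k\le B$, and that $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$ and $|\epsilon_t|\le\sigma$ for all $t$. Fix $\delta\in(0,1)$ and put*

$$\beta_t=2B^2+300\gamma_t\ln^3(t/\delta),\qquad C_1=8/\ln(1+\sigma^{-2}).$$

*Then SM-UCB satisfies*

$$\Pr\Big\{\mathcal R_T\le\sqrt{C_1T\beta_T\gamma_T}\ \text{ for all }T\ge1\Big\}\ge1-\delta.$$

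*The same statement holds with $\beta_t=2B^2+64\gamma_t\ln(t/\delta)$.*

The complete proof is in the Appendix and invokes no result from the bandit literature. It constructs an error vector $g_t$ such that $|\Delta(z)-\mu_t(z)|\le\|g_t\|\,\sigma_t(z)$ for all $z$. Its central step is the inequality

$$\|g_t\|\le B+\tfrac32\sqrt{2\gamma_t}+\sum_{s\le t}h_s\frac{\epsilon_s}{\sigma},\qquad\sum_{s\le t}h_s^2\le2\gamma_t,$$

which holds on every run, with real coefficients $h_s$ that are known before $\epsilon_s$ is drawn. Thus a single scalar sum controls the error at all triples at once.

**Normalization of the kernel.** The condition $k(z,z)\le1$ is not printed in the theorem of [1]. It is inherited from the analysis on which that theorem rests [3, Section 2.1], and the statement is false without it. To see this, take one context, $\Omega=\{1,2\}$, $\sigma=1$ and $k(z,z')=A^2\mathbf 1\{z=z'\}$. The first round is a tie, broken, say, in favor of item 1. For $f(S)=A\,\mathbf 1\{2\in S\}$ we have $\|\Delta\|_k=\sqrt2$ and $\mathcal R_1=(1-1/e)A$, while the claimed bound is $O(\ln A)$ as $A\to\infty$.

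**Contextual Gaussian process bandit.** Submodularity enters only in Step 1 of the proof. The other steps apply to any candidate sets $D_t$ determined by the history. They therefore also prove the RKHS regret bounds for CGP-UCB [2] and GP-UCB [3].

## 4 Related Work

The greedy recursion in Step 1 is due to Nemhauser, Wolsey and Fisher [4], and versions with additive errors appear in Streeter and Golovin [5] and in [1]. The summation of confidence widths in Step 4 is that of Srinivas et al. [3]. Both are standard, and we claim no novelty for them. The existing routes to the confidence bound are as follows.

Srinivas et al. [3], following Dani, Hayes and Kakade [6], study the quantity that we call $\|g_t\|^2$. They truncate its martingale part by the events that all earlier confidence bounds held, bound the resulting variance, apply Freedman's inequality, and remove the truncation by induction. This is the argument underneath [1]. The square root makes all four operations unnecessary.

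Abbasi-Yadkori, Pál and Szepesvári [7] instead integrate exponential supermartingales against a Gaussian measure. Kernel versions were given by Abbasi-Yadkori [8], Chowdhury and Gopalan [9], and Flynn and Reeb [10], and Takemori et al. [11] used such bounds for submodular bandits. Whitehouse, Wu and Ramdas [12] simplified the Hilbert space argument by finite-dimensional truncation. The most direct version we know is that of Maran and Szepesvári [13, Lemma C.2]. It uses a rank-one inverse update, a Gaussian integral in each round, and the maximal inequality for supermartingales.

The mixture method covers sub-Gaussian noise and gives the width $B+\sqrt{2\gamma_t+2\ln(1/\delta)}$, which is better than ours unless $\gamma_t$ is small. However, this width need not be below the $\sqrt{\beta_t}$ prescribed in Theorem 1. Since $\gamma_t\le t/(2\sigma^2)$, for fixed $t$ and $\sigma\to\infty$ the two tend to $B+\sqrt{2\ln(1/\delta)}$ and $\sqrt2B$, respectively. That route therefore needs a further argument to cover all noise levels. In our bound the whole noise term is proportional to $\sqrt{\gamma_t}$, so one argument covers them all.

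The closest work is that of Martinez-Taboada, Gonzalez and Ramdas [14]. After whitening by the inverse square root of the regularized covariance operator, they also combine a contraction with steps whose squared lengths sum to $O(\gamma_t)$. They then invoke Pinelis's inequality [15] for the hyperbolic cosine of the norm of a random vector. Their results cover more general noise than ours. For the present theorem, the single line (8) below takes the place of the vector inequality, and orthogonal projections take the place of the operator calculations.

Our devices also have precedents. Viewing noisy regression as interpolation with an added white-noise kernel is classical; see Kanagawa et al. [16]. Smoothing a norm to $\sqrt{c^2+\|\cdot\|^2}$ is familiar from stochastic calculus. Rakhlin and Sridharan [17] derive tail bounds for vector martingales from pathwise inequalities and scalar concentration. Our contribution is to combine these ideas into a proof of Theorem 1 that needs no bootstrap, Gaussian mixture, maximal inequality or vector concentration theorem.

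# Appendix

## Proof of Theorem 1

### Step 1. From sets to single rounds

Let $r_t=\sup_{z\in D_t}\Delta(z)-\Delta(z_t)\ge0$. Fix $T$ and a context $j$ with $n=T_j\ge1$. Write $f=f_{\phi_j}$ and $d_i=f(S_j^*)-f(S_{i,j})$. If the $i$-th visit of $j$ occurs in round $t$, monotonicity and submodularity give

$$d_{i-1}\le\sum_{x\in S_j^*\setminus S_{i-1,j}}\Delta(x,S_{i-1,j},\phi_j)\le n\big(\Delta(z_t)+r_t\big)=n(d_{i-1}-d_i+r_t).$$

That is, $d_i\le(1-1/n)d_{i-1}+r_t$. Since $0\le d_0\le f(S_j^*)$, iteration yields

$$d_n-f(S_j^*)/e\le\sum_{t\le T:\,u_t=j}r_t.$$

The left side is the $j$-th term of $\mathcal R_T$, and a context with $T_j=0$ contributes at most zero. Hence

$$\mathcal R_T\le\sum_{t\le T}r_t.\tag{3}$$

### Step 2. The error is a projected random walk

Work in $\mathcal H\oplus\ell^2$, and let $\mathbf e_1,\mathbf e_2,\dots$ be the standard basis of $\ell^2$. Put $\xi_t=\epsilon_t/\sigma\in[-1,1]$ and

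$$a_t=k_{z_t}+\sigma\mathbf e_t,\qquad\theta_t=\Delta+\sum_{s\le t}\xi_s\mathbf e_s.$$

Let $Q_t$ be the orthogonal projection onto $\{a_1,\dots,a_t\}^\perp$, with $Q_0$ the identity. Define

$$g_t=Q_t\theta_t,\qquad q_t=Q_t\mathbf e_t.$$

*The vector $g_t$ controls the error.* The vectors $a_1,\dots,a_t$ have Gram matrix $\mathbf K_t+\sigma^2\mathbf I$. Their inner products with $k_z$ form $\mathbf k_t(z)$, and those with $\theta_t$ form $\mathbf y_t$. The projection of $k_z$ onto their span is therefore

$$k_z-Q_tk_z=\sum_{s\le t}\alpha_sa_s,\qquad\alpha=(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(z).$$

Take inner products with $\theta_t$ and with $k_z$, and compare with (1). This gives $\Delta(z)-\mu_t(z)=\langle g_t,Q_tk_z\rangle$ and $\sigma_t(z)=\|Q_tk_z\|$. By Cauchy–Schwarz,

$$|\Delta(z)-\mu_t(z)|\le\|g_t\|\,\sigma_t(z)\quad\text{for all }z.\tag{4}$$

*Each round adds a step and projects.* Since $Q_tQ_{t-1}=Q_t=Q_t^2$, we have $g_t=Q_t(g_{t-1}+\xi_tq_t)$. Also $g_0=\Delta$. Thus

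$$\|g_0\|\le B,\qquad\|g_t\|\le\|g_{t-1}+\xi_tq_t\|.\tag{5}$$

*The steps are short.* Let $b_s=Q_{s-1}a_s$ be the Gram–Schmidt vectors of $a_1,a_2,\dots$, and put $v_s=\sigma_{s-1}^2(z_s)/\sigma^2$. The vector $\mathbf e_s$ is orthogonal to $k_{z_s}$ and to $a_1,\dots,a_{s-1}$. So $b_s=Q_{s-1}k_{z_s}+\sigma\mathbf e_s$ is an orthogonal sum, and $\|b_s\|^2=\sigma^2(1+v_s)$. The Gram determinant $\det(\mathbf K_t+\sigma^2\mathbf I)$ equals $\prod_{s\le t}\|b_s\|^2$, so (2) reads

$$\sum_{s\le t}\ln(1+v_s)\le2\gamma_t.\tag{6}$$

Moreover, $q_s$ is $\mathbf e_s$ minus its component along $b_s$, and $\langle\mathbf e_s,b_s\rangle=\sigma$. Therefore

$$\sum_{s\le t}\|q_s\|^2=\sum_{s\le t}\Big(1-\frac1{1+v_s}\Big)\le\sum_{s\le t}\ln(1+v_s)\le2\gamma_t.\tag{7}$$

### Step 3. A scalar martingale bounds the walk

Fix $t\ge1$ and let $c=\sqrt{2\gamma_t}$. Suppose first that $c>0$, and define, for $s\le t$,

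$$N_s=\sqrt{c^2+\|g_s\|^2},\qquad h_s=\frac{\langle g_{s-1},q_s\rangle}{N_{s-1}}.$$

The coefficient $h_s$ depends only on $z_1,\dots,z_s$ and $\epsilon_1,\dots,\epsilon_{s-1}$, so it is $\mathcal F_{s-1}$-measurable. Also $|h_s|\le\|q_s\|$, so $\sum_{s\le t}h_s^2\le c^2$ by (7).

We use $(N_s-N_{s-1})^2\ge0$, then (5), and then $|\xi_s|\le1$ and $N_{s-1}\ge c$:

$$N_s-N_{s-1}\le\frac{N_s^2-N_{s-1}^2}{2N_{s-1}}\le\frac{2\xi_s\langle g_{s-1},q_s\rangle+\xi_s^2\|q_s\|^2}{2N_{s-1}}\le h_s\xi_s+\frac{\|q_s\|^2}{2c}.\tag{8}$$

Sum over $s\le t$. By (7) and $N_0\le B+c$,

$$\|g_t\|\le N_t\le B+\tfrac32c+M,\qquad\text{where }M=\sum_{s\le t}h_s\xi_s.$$

Now apply the Azuma–Hoeffding argument to $M$. For real $\eta$, convexity gives $e^{\eta\xi_s}\le\cosh\eta+\xi_s\sinh\eta$, and $\cosh\eta\le e^{\eta^2/2}$. Hence $\mathbb E[e^{\lambda h_s\xi_s-\lambda^2h_s^2/2}\mid\mathcal F_{s-1}]\le1$ for every $\lambda$. Conditioning successively and using $\sum_{s\le t}h_s^2\le c^2$, we get $\mathbb Ee^{\lambda M}\le e^{\lambda^2c^2/2}$. For $\tau>0$, Markov's inequality with $\lambda=\tau/c$ gives $\Pr\{M>c\tau\}\le e^{-\tau^2/2}$. Thus

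$$\Pr\Big\{\|g_t\|>B+\big(\tfrac32+\tau\big)\sqrt{2\gamma_t}\Big\}\le e^{-\tau^2/2}.\tag{9}$$

If $c=0$, then (5) and (7) give $\|g_t\|\le B$, so (9) holds as well.

### Step 4. Summing the widths

For $t\ge2$, let $L=\ln(t/\delta)>\ln2>9/16$ and $\tau=2\sqrt L>3/2$. Apply (9) at time $t-1$ and use $\gamma_{t-1}\le\gamma_t$. Outside an event of probability at most $e^{-2L}=\delta^2/t^2$,

$$\|g_{t-1}\|^2\le\big(B+4\sqrt{2\gamma_tL}\big)^2\le2B^2+64\gamma_tL\le\beta_t.$$

The last inequality holds for both choices of $\beta_t$, since $300L^2>64$. For $t=1$ we always have $\|g_0\|^2\le B^2\le\beta_1$. As $\sum_{t\ge2}\delta^2/t^2<\delta$, with probability at least $1-\delta$ we have $\|g_{t-1}\|\le\sqrt{\beta_t}$ for every $t\ge1$.

On this event, (4) and the selection rule give, for each $z\in D_t$,

$$\Delta(z)\le\mu_{t-1}(z)+\sqrt{\beta_t}\,\sigma_{t-1}(z)\le\mu_{t-1}(z_t)+\sqrt{\beta_t}\,\sigma_{t-1}(z_t)\le\Delta(z_t)+2\sqrt{\beta_t}\,\sigma_{t-1}(z_t).$$

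Since $\beta_t$ is nondecreasing, $r_t^2\le4\beta_T\sigma_{t-1}^2(z_t)$ for $t\le T$. Since $\sigma_{t-1}^2(z_t)\le k(z_t,z_t)\le1$, concavity of the logarithm gives $\sigma_{t-1}^2(z_t)\ln(1+\sigma^{-2})\le\ln(1+v_t)$. By (6),

$$\sum_{t\le T}r_t^2\le\frac{4\beta_T}{\ln(1+\sigma^{-2})}\sum_{t\le T}\ln(1+v_t)\le C_1\beta_T\gamma_T.$$

Finally, (3) and Cauchy–Schwarz give $\mathcal R_T\le\sqrt{C_1T\beta_T\gamma_T}$ for every $T\ge1$. $\blacksquare$
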